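# A Short Proof of the Mitter–Young Duality Theorem for Convex Optimization in Infinite Dimensional Spaces

Claude

*Autonomous unpublished manuscript*

**Summary.** Mitter and Young showed that a recession condition, together with local equicontinuity of a dual level set, makes the optimal value of a convex problem relatively continuous. Dual solutions then exist and there is no duality gap. For Fréchet state spaces, when the feasible controls lie in the span of a weakly compact convex set, they showed that the dual conditions are equivalent to a relative core condition. We prove both results for feasible problems with proper lower semicontinuous convex cost, using one convexity estimate, the Hahn–Banach theorem and the cancellation of a polytope. The first result is obtained without its weak compactness hypothesis. The neighborhood defining the level set is taken to be open, or else convex with the optimal value finite. Examples show that both results fail if it is unrestricted.

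**Keywords:** Convexity, Conjugate Duality, Relative Continuity, Local Equicontinuity.

## Introduction

The main result of Mitter's paper [1], which reports joint work with Young [2], consists of its Theorems 8 and 9. Theorem 8 derives relative continuity of the optimal value function from conditions on the dual problem. Theorem 9 turns this into an equivalence in Fréchet spaces. The proofs rest on a structure theory of locally equicontinuous convex sets, for which [1] refers to [2].

This note proves both statements, as Theorems 1 and 2, without that theory. The dual hypothesis shows directly that a sublevel set $C$ of the value function, plus a polytope $Z$, is a relative neighborhood of the origin. The recession condition says that $C$ generates a dense cone. This gives an inclusion $Z\subset B+\frac12Z$, where $B$ is a polytope in that cone, and so $Z$ can be cancelled.

We make two conventions explicit. The cost is not identically $-\infty$, and the dual neighborhood is either open, or convex with the optimal value finite. The Remark in Section 3.3 shows that neither convention can be dropped.

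## 1 Notation and Basic Definitions

All spaces are real, and HLCS means Hausdorff locally convex space. For a function $f$ on a HLCS $X$, we write $\operatorname{dom}f=\{f<+\infty\}$ and $f^*(y)=\sup_x[\langle x,y\rangle-f(x)]$. If $f$ is proper, convex and lower semicontinuous (lsc), then $f^*$ is proper and $f(x)=\sup_y[\langle x,y\rangle-f^*(y)]$. The *recession function* of $f^*$ is then, by the definition used in [1],
$$(f^*)_\infty(y)=\sup_{x\in\operatorname{dom}f}\langle x,y\rangle .$$
The subdifferential $\partial f(x_0)$ consists of those $y$ with $f(x)\ge f(x_0)+\langle x-x_0,y\rangle$ for all $x$. The one-sided directional derivative is $f'(x_0;\cdot)$.

For $A\subset X$, the sets $A^-$, $A^+$, $A^\perp$ consist of the $y\in X^*$ that are respectively nonpositive, nonnegative and zero on $A$. The annihilator in $X$ of $M\subset X^*$ is ${}^\perp M$.

For a convex set $C\ni0$, put $\operatorname{cone}C=\bigcup_{\lambda>0}\lambda C$. This union is increasing and is a convex cone. The origin lies in the *relative core* $\operatorname{rcor}C$ iff $\operatorname{cone}C=\operatorname{span}C$. Equivalently, for each $x\in C$ there is an $\epsilon>0$ with $-\epsilon x\in C$.

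A *polytope* is the convex hull of a nonempty finite set. A nonempty intersection of a polytope with a subspace is again a polytope.

Let $W$ be a closed subspace of $X$ and let $E\subset X^*$.

- $E$ is *$W$-bounded* if $\sup_{y\in E}|\langle x,y\rangle|<\infty$ for each $x\in W$. This is boundedness for the quotient topology $w(X^*,X)/W^\perp$.
- $E$ is *$W$-equicontinuous* if $|\langle x,y\rangle|\le1$ on $V\times E$ for some 0-neighborhood $V$ in $W$.
- $E$ has one of these properties *locally* if each point of $E$ lies in a weak\* open set $O$ such that $E\cap O$ has the property.

Besides the Hahn–Banach theorem and its usual corollaries, the proofs of Theorems 1 and 2 use two textbook facts [3]. First, the Mackey topology $m(U^*,U)$, of uniform convergence on weakly compact convex balanced subsets of $U$, has dual $U$. Second, a pointwise bounded set of continuous linear functionals on a Fréchet space is equicontinuous (Banach–Steinhaus).

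## 2 Three Results from Convex Analysis

The first lemma is the classical sandwich form of the Hahn–Banach theorem, with its usual proof; see Simons [4].

**Lemma 1.** *Let $\sigma$ be a seminorm and $h$ a proper convex function on a vector space, with $h\ge-\sigma$. Then there is a linear functional $\ell$ with $|\ell|\le\sigma$ and $\ell\le h$.*

*Proof.* Put $s(z)=\inf\{\sigma(z-tw)+th(w):t\ge0,\ w\in\operatorname{dom}h\}$. Then $-\sigma\le s\le\sigma$ and $s\le h$. Since $h$ is convex, $s$ is sublinear. Take any linear $\ell\le s$. ∎

The second lemma takes the place of the structure theory.

**Lemma 2.** *Let $C\ni0$ be a convex subset of a HLCS $W$, with $\operatorname{cone}C$ dense in $W$. If $C+Z$ is a 0-neighborhood for some polytope $Z\subset W$, then $C$ is a 0-neighborhood.*

*Proof.* Write $Z=\operatorname{co}\{e_1,\dots,e_k\}$. The neighborhood $e_i-\frac12(C+Z)$ of $e_i$ meets $\operatorname{cone}C$, so $e_i\in b_i+\frac12Z$ for some $b_i\in\operatorname{cone}C$. With $B=\operatorname{co}\{b_1,\dots,b_k\}$ this gives
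$$Z\subset B+\tfrac12Z .$$
Hence $\max_Zy\le2\max_By$ for every $y\in W^*$, and $Z\subset2B$ by separation. Choose $\lambda>0$ with $B\subset\lambda C$. Then $C+Z\subset(1+2\lambda)C$. ∎

The third lemma collects the standard consequences of a local upper bound.

**Lemma 3.** *Let $W$ be a closed subspace of a HLCS $X$, and let $p\colon X\to\overline{\mathbb R}$ be convex with $\operatorname{dom}p\subset W$. Suppose $p\le c<\infty$ on a balanced 0-neighborhood $V$ in $W$. Then $p|_W$ is continuous at $0$. If $p(0)$ is finite, then $\partial p(0)\ne\emptyset$ and*
$$p'(0;x)=\sup_{y\in\partial p(0)}\langle x,y\rangle .$$
*The supremum is attained for $x\in W$ and is $+\infty$ for $x\notin W$.*

*Proof.* If $p(0)=-\infty$, then $p=-\infty$ on $\frac12V$. Otherwise we may assume $p(0)=0$. Convexity gives $|p(tx)|\le tc$ for $x\in V$ and $0<t\le1$. Thus $p|_W$ is continuous at $0$, and $d=p'(0;\cdot)$ is a finite sublinear minorant of $p$ on $W$.

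Given $x\in W$, choose a linear $\ell\le d$ on $W$ with $\ell(x)=d(x)$. Since $\ell\le c$ on $V$, it extends to some $y\in X^*$. This $y$ is a subgradient because $p=+\infty$ off $W$. Conversely, every subgradient is majorized by $d$. For $x\notin W$, both sides of the formula are $+\infty$, since $\partial p(0)+W^\perp=\partial p(0)$. ∎

## 3 Duality for Convex Optimization

### 3.1 Introduction

The link between continuity of a convex function and the level sets of its conjugate goes back to Moreau and Rockafellar; see [5]. Locally compact polars were studied by Fan [6]. The corresponding theory for functions is that of *quasi-continuity*, due to Joly and Laurent [7, 8]. Primal conditions like (1) of Theorem 2 are familiar from Attouch and Brezis [9].

We know of two earlier routes from local conditions on level sets to duality.

The proof in [1] constructs an auxiliary lsc majorant of the value function by conjugation. It compares the two functions, identifies their domains and the recession functions of their conjugates, and then applies two structure theorems quoted from [2]. These produce a relative interior point in a closed affine set of finite codimension, and then continuity at the prescribed point.

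The other route is set out in [10, Lemmas 3.2–3.4], where it is applied to a related duality problem. It combines Joly's characterization of functions with weakly locally compact level sets with two theorems of Moussaoui and Volle [11]. One passes quasi-continuity from a majorant to the function, and the other gives subdifferentiability. This route also goes through relative interiors in closed affine sets of finite codimension. (Our description of [2] follows [1], and that of [7, 8, 11] follows [10].)

The proof below needs no auxiliary majorant, no characterization of locally compact convex sets and no codimension argument. Its individual devices are classical. Contraction toward a point of a level set is the usual way to obtain a growth estimate for a convex function. The cancellation in Lemma 2 is Rådström's [12], and the factor $\frac12$ is used as in Riesz's theorem on locally compact spaces. Closed convex sets in normed spaces that acquire interior when a polytope is added are studied by Borwein, Lucet and Mordukhovich [13], and we claim no novelty for the statement of Lemma 2. The contribution is the direct reduction of the duality theorem to that lemma.

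### 3.2 Problem Formulation

Let $U,X$ be HLCS's, $L\colon U\to X$ continuous and linear, and $x_0\in X$. For a cost $F\colon U\times X\to\overline{\mathbb R}$, the value function and the primal value are
$$P(x)=\inf_uF(u,Lu+x),\qquad P_0=P(x_0).$$
**From now on $F$ is proper, convex and lsc, and $P_0<+\infty$.** Then $P$ is convex and $P^*(y)=F^*(-L^*y,y)$. The dual problem is
$$D_0=\sup_y\,[\langle x_0,y\rangle-P^*(y)]\le P_0 .$$
The hypotheses of the theorems concern the sets
$$M=\{y\in X^*:(F^*)_\infty(-L^*y,y)-\langle x_0,y\rangle\le0\},$$
$$S(N,x_1,r)=\Big\{y\in X^*:\inf_{v\in N}F^*(v-L^*y,y)-\langle x_1,y\rangle<r\Big\}.$$
Here $x_1\in X$, $r\in\mathbb R$, and $N$ is an $m(U^*,U)$-0-neighborhood. We call $N$ *admissible* if it is open, or if it is convex and $P_0$ is finite.

Put $\Delta=\operatorname{dom}P-x_0=\{x-Lu-x_0:(u,x)\in\operatorname{dom}F\}$, a convex set containing $0$. By the definition of the recession function,
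$$M=\Delta^- .\tag{1}$$

It is convenient to move a feasible point to the origin. Fix $u_0$ with $\alpha=F(u_0,Lu_0+x_0)$ finite, and define
$$\Phi(u,x)=F\big(u_0+u,\,L(u_0+u)+x_0+x\big)-\alpha,$$
$$p(x)=\inf_u\Phi(u,x)=P(x_0+x)-\alpha .$$
Then $\Phi$ is proper, convex and lsc. Since $\Phi(0,0)=0$, its conjugate $\Psi=\Phi^*$ is nonnegative. A change of variables gives
$$F^*(v-L^*y,y)-\langle x_1,y\rangle=\Psi(v,y)+A(v,y),\tag{2}$$
where $A(v,y)=\langle u_0,v\rangle+\langle x_0-x_1,y\rangle-\alpha$.

We give $U^*\times X^*$ the product of the Mackey and weak\* topologies. Its dual is $U\times X$, and $A$ is continuous. The next proposition serves only to reduce admissible neighborhoods to open ones.

**Proposition 1.** *Let $N$ be convex and $P_0$ finite. Every weak\* open set $O$ that meets $S(N,x_1,r)$ also meets its subset $S(\operatorname{int}N,x_1,r)$.*

*Proof.* Some $z_2\in\operatorname{dom}\Psi$ has its first coordinate in $\operatorname{int}N$. Otherwise, separation gives $u\in U$ with $\langle u,v\rangle\le-1$ for all $(v,y)\in\operatorname{dom}\Psi$. Since $\Psi\ge0$, this implies $\Phi(tu,0)\le-t$ for all $t>0$, so that $P_0=-\infty$.

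Now take $z_1\in N\times O$ with $(\Psi+A)(z_1)<r$. By convexity, for small $t>0$ the point $z_1+t(z_2-z_1)$ satisfies the same inequality and lies in $(\operatorname{int}N)\times O$. ∎

### 3.3 Duality Theorems

The first theorem is Theorem 8 of [1]. The weak compactness hypothesis on the controls is omitted, and local equicontinuity is required at one point only.

**Theorem 1.** *Under the standing assumptions of Section 3.2, suppose that*

1. *$M$ is a subspace, and put $W={}^\perp M$;*
2. *there are an admissible $N$, an $x_1\in X$, an $r\in\mathbb R$ and a weak\* open set $O$ such that $E=S(N,x_1,r)\cap O$ is nonempty and $W$-equicontinuous.*

*Then $\operatorname{aff}\operatorname{dom}P$ is the closed set $x_0+W$, and the restriction of $P$ to this set is continuous at $x_0$. Moreover $P_0=D_0$, and the set of dual solutions is nonempty and equals $\partial P(x_0)$. If $P_0$ is finite, then*
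$$P'(x_0;x)=\sup_{y\in\partial P(x_0)}\langle x,y\rangle ,$$
*where the supremum is attained for $x\in W$ and is $+\infty$ otherwise.*

*Proof.* By Proposition 1 we may take $N$ open.

*Step 1: a global estimate.* By (2), there are $z_1=(v_1,y_1)$ and $\epsilon>0$ such that $z_1$ lies in the open set
$$\{z\in N\times O:\Psi(z_1)+\epsilon+A(z)<r\}.$$
This set therefore contains $\{z:\sigma(z-z_1)\le\epsilon\}$ for a seminorm of the form
$$\sigma(v,y)=q(v)+\max_{1\le i\le n}|\langle a_i,y\rangle| ,$$
where $q$ is a Mackey continuous seminorm and $a_i\in X$. Thus, for $z=(v,y)$,
$$\sigma(z-z_1)\le\epsilon\ \text{ and }\ \Psi(z)\le\Psi(z_1)+\epsilon\quad\Longrightarrow\quad y\in E .\tag{3}$$
Choose a 0-neighborhood $V$ in $W$ with $|\langle x,y\rangle|\le\epsilon/2$ on $V\times E$.

Now let $z=(v,y)$ be any point of $\operatorname{dom}\Psi$, and put
$$t=\frac{\epsilon}{\epsilon+\sigma(z-z_1)+\Psi(z)}\in(0,1].$$
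Since $\Psi$ is convex and nonnegative, (3) applies to $z_1+t(z-z_1)$. So $y_1+t(y-y_1)$ and $y_1$ both lie in $E$, whence $t\langle x,y-y_1\rangle\le\epsilon$ for $x\in V$. With $c=2\epsilon+\sigma(z_1)>0$ we obtain
$$\langle x,y\rangle\le c+\sigma(v,y)+\Psi(v,y)\qquad\text{for all }x\in V,\ (v,y)\in U^*\times X^* .\tag{4}$$

*Step 2: Hahn–Banach.* Let $C=\{x:p(x)\le c\}$ and $Z=\operatorname{co}\{\pm a_1,\dots,\pm a_n\}$. Fix $x\in V$. By (4), Lemma 1 applies to $h(v,y)=\Psi(v,y)+c-\langle x,y\rangle$. The resulting functional is continuous, so it has the form $\ell(v,y)=\langle u,v\rangle-\langle a,y\rangle$ with $u\in U$ and $a\in X$.

The bound $|\ell(0,y)|\le\max_i|\langle a_i,y\rangle|$ gives $a\in Z$, by separation. The bound $\ell\le h$ gives
$$\Phi(u,x-a)=\sup_{v,y}\,[\langle u,v\rangle+\langle x-a,y\rangle-\Psi(v,y)]\le c .$$
Hence $x-a\in C$, and we have shown that
$$V\subset C+Z .\tag{5}$$

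*Step 3: cancellation.* Since $M=\Delta^-$ is a subspace, the bipolar theorem shows that $\operatorname{cone}\Delta$ is a dense subset of $W$. The set $C$ is convex, and $0\in C\subset\Delta$. If $\Phi(u,x)<\infty$, then $p(tx)\le t\Phi(u,x)\le c$ for small $t>0$. Thus $\operatorname{cone}C=\operatorname{cone}\Delta$.

Both $V$ and $C$ lie in $W$, so (5) gives $V\subset C+(Z\cap W)$. By Lemma 2, $C$ is a 0-neighborhood in $W$. Therefore $\operatorname{aff}\Delta=W$, and Lemma 3 applies to $p$.

That lemma gives the relative continuity and, for finite $P_0$, the existence of subgradients and the derivative formula. If $P_0=-\infty$, then $\partial P(x_0)=X^*$. In either case, $y\in\partial P(x_0)$ iff $\langle x_0,y\rangle-P^*(y)\ge P_0$. Since $D_0\le P_0$, the assertions about the dual problem follow. ∎

The equivalence of conditions (1) and (2) in the next theorem is Theorem 9 of [1].

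**Theorem 2.** *In addition to the standing assumptions, let $X$ be a Fréchet space. Suppose there is a weakly compact convex set $K\subset U$ with $\operatorname{span}K\supset\bigcup_x\operatorname{dom}F(\cdot,x)$. The following are equivalent:*

1. *$\operatorname{aff}\operatorname{dom}P$ is closed and $x_0\in\operatorname{rcor}\operatorname{dom}P$.*
2. *$M$ is a subspace, and $S(N,x_1,r)$ is nonempty and locally ${}^\perp M$-bounded for some admissible $N$, some $x_1$ and some $r$.*
3. *$M$ is a subspace, and $S(N,x_0,r)$ is nonempty and ${}^\perp M$-bounded for some open convex balanced $N$ and some $r$.*

*If they hold, so do all the conclusions of Theorem 1.*

*Proof.* (1) ⇒ (3). By hypothesis, $W=\operatorname{cone}\Delta$ is a closed subspace. Hence $M=\Delta^-=W^\perp$ and ${}^\perp M=W$.

We may assume $K\neq\emptyset$. The seminorm $|v|_K=\sup_{u\in K}|\langle u,v\rangle|$ is Mackey continuous, because $\operatorname{co}(K\cup-K)$ is weakly compact. Let $N=\{v:|v|_K<k\}$. Since $F^*$ is proper, $S=S(N,x_0,r)$ is nonempty for large $k$ and $r$.

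Given $x\in\Delta$, choose $u$ with $F(u,Lu+x_0+x)<\infty$. Then $u\in\operatorname{span}K$, so $u$ is bounded on $N$. Fenchel's inequality gives
$$\sup_{y\in S}\langle x,y\rangle\le F(u,Lu+x_0+x)+r+\sup_{v\in N}|\langle u,v\rangle|<\infty .$$
As $\operatorname{cone}\Delta=W=-W$, the set $S$ is $W$-bounded.

(3) ⇒ (2) is immediate.

(2) ⇒ (1). The closed subspace $W={}^\perp M$ is a Fréchet space, so $W$-bounded sets are $W$-equicontinuous. Theorem 1 therefore applies. It shows that $\operatorname{dom}P$ is a neighborhood of $x_0$ in its affine hull, which is the closed set $x_0+W$. ∎

**Remark.** The statements in [1] place no explicit restriction on the neighborhood $N$, but one is needed. Take $U=\mathbb R$, $X=\ell^2$, $L=0$, $x_0=0$ and $K=[-1,1]$. For $\beta=\pm1$, let
$$F(u,x)=\begin{cases}\beta u&\text{if }|x_n|\le(u+1)/n\text{ for all }n,\\+\infty&\text{otherwise.}\end{cases}$$
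Then $\operatorname{dom}P=\{x:\sup_nn|x_n|<\infty\}$ is a dense proper subspace. So $M=\{0\}$ and $\operatorname{aff}\operatorname{dom}P$ is not closed. The conjugate $F^*(v,y)$ equals $\beta-v$ if $v+\sum_n|y_n|/n\le\beta$, and $+\infty$ otherwise. Hence $S(N,0,\frac12)=\{0\}$ in both of the following cases:

- $\beta=-1$ and $N=[-1,1]$. Here $N$ is convex, but $P_0=-\infty$.
- $\beta=1$ and $N=[-\frac12,\frac12]\cup\{1\}$. Here $P_0=-1$, but $N$ is not convex.

Thus, when $N$ is not open, neither requirement in the definition of admissibility can be dropped from either theorem.

The hypothesis $F={}^*(F^*)$ of [1] also formally allows $F\equiv-\infty$. Every dual level set is then empty, so Theorem 8 of [1] is vacuous and the equivalence in its Theorem 9 fails. This is the only feasible case excluded by assuming $F$ proper.

Finally, we recover the application to nonlinear programming in Theorem 5 of [1]. We state the hypotheses that it inherits from Theorem 9 there, and we write the supremum and infimum in the order given by conjugation.

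**Corollary 1.** *Let $U$ be the dual of a normed space $Y$, with the weak\* topology, and let $X$ be a Banach space ordered by a closed convex cone $Q$. Let $f\colon\Omega\to\mathbb R$ and $g\colon\Omega\to X$ be convex on a convex set $\Omega\subset U$. Put $F(u,x)=f(u)$ if $u\in\Omega$ and $g(u)\le x$, and $F(u,x)=+\infty$ otherwise. Assume that $F$ is lsc and that $P_0=\inf\{f(u):u\in\Omega,\ g(u)\le0\}$ is finite. The following are equivalent, and they imply the conclusions of Theorem 1 with $L=0$ and $x_0=0$:*

1. *$\operatorname{aff}[g(\Omega)+Q]$ is closed and $0\in\operatorname{rcor}[g(\Omega)+Q]$.*
2. *$M'=Q^+\cap g(\Omega)^+$ is a subspace, and for some $k>0$ and $r\in\mathbb R$ the set*
$$\Big\{y\in Q^+:\sup_{v\in Y,\ \|v\|\le k}\ \inf_{u\in\Omega}\,[f(u)+\langle g(u),y\rangle-\langle u,v\rangle]>r\Big\}$$
*is nonempty and locally ${}^\perp M'$-bounded.*

*Proof.* Let $K$ be the unit ball of $U$. It is weak\* compact, and $|v|_K=\|v\|$ on $U^*=Y$. We have $\operatorname{dom}P=g(\Omega)+Q$ and $M=-M'$. The displayed set is $-S(N,0,-r)$ for the admissible neighborhood $N=\{\|v\|\le k\}$. Now apply Theorem 2, noting that its proof of (1) ⇒ (3) works equally for closed balls. ∎
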